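\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ca}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Refl}{\mathsf{Ref}}
\newcommand{\Ser}{\mathsf{Ser}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{Deciding Analytic Cut and Cut Elimination\\ in a Class of Modal Sequent Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murai, Liu and Sano proved that their sequent calculi for distributed knowledge have the analytic cut property but do not admit cut elimination. This paper asks whether such facts can be computed from the rules of a calculus. We consider classical propositional calculi with finitely many normal boxes, whose contexts are of the K-, 4- and 5-types, and with further connectives of any arity. A rule for such a connective has one principal formula, and each premise adds that formula or its arguments to the full context or to the context of one of the boxes. We give an exact criterion for the analytic cut property when all boxes are reflexive or the contexts satisfy a heredity condition. We give an exact criterion for cut elimination when all boxes are reflexive or there is no 5-type context. Both criteria can be tested in exponential time, and the first problem is \textsc{ExpTime}-complete for hereditary calculi. For every calculus in the class, they decide both properties for its expansion by distributed knowledge with fresh agents. We also give a syntactic proof of the analytic cut property for the calculi of Murai, Liu and Sano, which they left open.
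\end{abstract}

\section{Introduction}

A cut is {\em analytic} if its cut formula is a subformula of its conclusion. A sequent calculus has the {\em analytic cut property} if every derivable sequent has a derivation in which all cuts are analytic. This property is the usual replacement for cut elimination when the latter fails, as it does in the calculus of~\cite{OM} for $\mb{S5}$. Takano established it for that calculus syntactically in~\cite{Takano92}, and he developed a semantic method in~\cite{Takano18}.

Murai, Liu and Sano~\cite{MLS} applied the semantic method to distributed knowledge over $\mb{K45}$, $\mb{KD45}$ and $\mb{S5}$. Cut elimination holds for $\mb{K45}$ and $\mb{KD45}$~\cite{Shvarts}, and they found that it is lost when distributed knowledge is added, whereas the analytic cut property survives. They left a syntactic proof open. Their results also raise a general question: can one compute from the rules of a modal calculus whether it has either property, and whether that property survives the addition of distributed knowledge?

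Without context restrictions, the answer is known. Avron and Lev~\cite{AvronLev} showed that a calculus of canonical introduction rules admits cut elimination exactly when it passes a propositional test called coherence. A single-conclusion analogue, for derivations from assumptions, is in~\cite{AL10}. For rules with context restrictions, Avron and Lahav~\cite{AL11} ask for effective criteria for both properties. The semantic characterizations in~\cite{AL11,LA13} cover a very wide class of calculi, but they are not decision procedures. The effective criteria for modal contexts that we know of are sufficient conditions. They include those of~\cite{LP} for cut elimination, those of~\cite{LZ} for modal extensions of pure calculi, and the cut-restriction theorem of Ciabattoni, Lang and Ramanayake~\cite{CLR}.

This paper gives decidable criteria that are necessary as well as sufficient. Our class contains the calculi of~\cite{MLS}. It also allows further connectives with any number of left and right rules, with different contexts in different premises, and with diagonal formulas as in the rule for provability logic. Every restricted context must be the context of a normal box, so the intuitionistic calculi treated in~\cite{CLR} are not included. For a calculus $\Ca$ in the class, let $\Ca^+$ be its expansion by the distributed knowledge of each modality with a fresh agent. We show that the following are decidable in exponential time:
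\begin{itemize}
\item the analytic cut property of $\Ca$, if all boxes are reflexive or $\Ca$ is {\em hereditary} (Definition~\ref{def:her}, a decidable condition that the calculi of~\cite{MLS} satisfy);
\item cut elimination for $\Ca$, if all boxes are reflexive or $\Ca$ has no 5-type context;
\item both properties of $\Ca^+$, with no further assumption on $\Ca$.
\end{itemize}
For hereditary calculi the first problem is \textsc{ExpTime}-complete, so no exact criterion for it can be checked in polynomial time.

The main idea is that the rules of a connective determine two monotone modal conditions, which say where it may be true and where it may be false. A cut on the connective derives the finite approximations to their greatest solution. Whether such cuts are needed therefore depends on whether that solution covers every {\em finite} frame. This is a finite satisfiability problem for the $\mu$-calculus with backward modalities, which is decidable by a theorem of Boja\'nczyk~\cite{Boj}. The test is one of conservativity, in the spirit of Belnap~\cite{Belnap} and of work on conservative extensions in description logic~\cite{GLW}.

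Section~\ref{sec:prelim} defines the calculi, and Section~\ref{sec:syn} gives the syntactic proof asked for in~\cite{MLS}. Section~\ref{sec:models} introduces models and the criteria. Sections~\ref{sec:acut} and~\ref{sec:ce} prove that the criteria are exact, Section~\ref{sec:dec} treats their complexity, and Section~\ref{sec:concl} lists the cases that remain open.

\section{Preliminaries}
\label{sec:prelim}

Let $I$ be a finite set of indices and $\Sigma$ a finite set of connectives. Formulas are given by
\[
\varphi ::= p\mid\bot\mid\neg\varphi\mid\varphi\to\varphi\mid\Box_e\varphi\mid\star(\varphi,\dots,\varphi)
\qquad(e\in I,\ \star\in\Sigma),
\]
with the usual abbreviations, including $\Diamond_e$. A formula is {\em basic} if it contains no member of $\Sigma$. An {\em operator} is a box or a member of $\Sigma$. When a $k$-ary operator $\star$ is under discussion, $A$ denotes $\star(p_1,\dots,p_k)$, with distinct variables. The letter $\Xi$ denotes a finite subformula-closed set of formulas.

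A {\em signed formula} is $+\varphi$ or $-\varphi$, and a bar reverses the sign. A {\em sequent} is a finite set of signed formulas, with $+$ for the antecedent and $-$ for the succedent. It is {\em over} $\Xi$ if its formulas belong to $\Xi$, and it has a {\em clash} if it contains some $\xi$ together with $\bar\xi$. We put $[+\varphi]=\varphi$, $[-\varphi]=\neg\varphi$ and $[X]=\bigwedge_{\xi\in X}[\xi]$.

\begin{definition}
\label{def:calc}
A {\em calculus} $\Ca$ is specified by the following data.
\begin{enumerate}
\item For each operator, sign $s$ and $e\in I$, a sequent $(sA)^e$ over $\Sub(A)$ that does not contain $\bar sA$. For boxes these sequents are given by sets $\sK_e,\sP_e,\sN_e\subseteq I$, the contexts of K-, 4- and 5-type:
\[
(+\Box_ap)^e=\{+p\mid a\in\sK_e\}\cup\{+\Box_ap\mid a\in\sP_e\},\qquad
(-\Box_ap)^e=\{-\Box_ap\mid a\in\sN_e\}.
\]
\item Sets $\Refl,\Ser\subseteq I$. We require {\em normality}: $e\in\sK_e\cup(\sP_e\cap\Refl)$ for all $e\in I$.
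\item For each $\star\in\Sigma$, finitely many {\em rules} $(sA;(e_1,Y_1),\dots,(e_m,Y_m))$, where $m\ge0$, $e_i\in I\cup\{0\}$ and $Y_i$ is a sequent over $\Sub(A)$.
\end{enumerate}
The data in 1 and 3 extend to all instances of $A$ by substitution. For all other signed formulas we put $\xi^e=\emptyset$ $(e\in I)$. The index $0$ stands for the full context, so $\xi^0=\{\xi\}$. Let $X^e=\bigcup_{\xi\in X}\xi^e$.

The axioms of $\Ca$ are the sequents with a clash. Its inferences are
\[
\frac{X\cup\{-\varphi\}\quad X\cup\{+\varphi\}}{X}\ (Cut),\qquad
\frac{X^e}{X}\ (e\in\Ser),\qquad
\frac{X^{e_1}\cup Y_1\ \ \cdots\ \ X^{e_m}\cup Y_m}{X}\ (\xi\in X),
\]
the last for each rule $(\xi;(e_1,Y_1),\dots,(e_m,Y_m))$. We call $\xi$ {\em principal}. Besides the rules in 3, every calculus has the rules
\begin{gather*}
(+\bot;\ ),\qquad (s\neg\varphi;(0,\{\bar s\varphi\})),\qquad (-(\varphi\to\psi);(0,\{+\varphi,-\psi\})),\\
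(+(\varphi\to\psi);(0,\{-\varphi\}),(0,\{+\psi\})),\qquad
(-\Box_e\varphi;(e,\{-\varphi\})),
\end{gather*}
and the {\em reflexivity rule} $(+\Box_e\varphi;(0,\{+\varphi\}))$ for $e\in\Refl$. The calculus is {\em reflexive} if $\Refl=I$. It has {\em no 5-type context} if every $\sN_e$ is empty.
\end{definition}

Weakening is admissible without changing the cut formulas, and we use it silently.

\begin{example}
\label{ex:mls}
Let $I$ be the set of groups, together with $\emptyset$ if the global modality is present, and put $\sP_G=\sN_G=\{H\in I\mid H\subseteq G\}$. For $\mb{S5}$ take $\sK_G=\emptyset$ and $\Refl=I$. For $\mb{K45}$ and $\mb{KD45}$ take $\sK_G=\{H\mid\emptyset\ne H\subseteq G\}$ and $\Refl=I\cap\{\emptyset\}$. Let $\Ser$ consist of the singletons for $\mb{KD45}$ and be empty otherwise. These are the six calculi of~\cite{MLS}, with weakening and contraction absorbed into the rules.
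\end{example}

A {\em frame} for $\Ca$ is a finite set $W$ with relations $(R_e)_{e\in I}$ such that $R_e$ is serial for $e\in\Ser$ and, composing from left to right,
\begin{equation}
\label{eq:frame}
\begin{aligned}
\mathrm{id}&\subseteq R_a &&(a\in\Refl), &\qquad R_e&\subseteq R_a &&(a\in\sK_e),\\
R_eR_a&\subseteq R_a &&(a\in\sP_e), & R_e^{-1}R_a&\subseteq R_a &&(a\in\sN_e).
\end{aligned}
\end{equation}
The conditions~\eqref{eq:frame} are preserved under inverse images and intersections. We put $R_0=\mathrm{id}$ and $\Box_0\theta=\Diamond_0\theta=\theta$. We write $\vdash\theta$ if $\{-\theta\}$ is derivable, so $X$ is derivable iff $\vdash\neg[X]$.

\begin{lemma}
\label{lem:basic}
Each $\Box_e$ is a normal modality for $\vdash$, and $\vdash[X]\to\Box_e[X^e]$. For each rule we have $\vdash[\xi]\to\bigvee_i\Diamond_{e_i}[\xi^{e_i}\cup Y_i]$.
\end{lemma}
\begin{proof}
By normality, a formula $+\Box_e\theta$ in a conclusion supplies $+\theta$ to a premise with index $e$, either directly or through the reflexivity rule. The first two claims follow from this and the right rule for $\Box_e$. For the last, apply the given rule to $\{\xi\}\cup\{+\Box_{e_i}\neg[\xi^{e_i}\cup Y_i]\mid 1\le i\le m\}$.
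\end{proof}

In particular, the usual modal axioms for the conditions~\eqref{eq:frame} are derivable.

\begin{definition}
The calculus $\Ca^+$ has a new index $e'$ for each $e\in I$. We put $\xi^{e'}=\xi^e$ when the main connective of $\xi$ is an operator of $\Ca$. The index $e'$ belongs to $\sK_{e'}$ and to none of the other sets in Definition~\ref{def:calc}.
\end{definition}

By normality, $\Ca^+$ derives $\Box_e\theta\to\Box_{e'}\theta$, and its frames are the frames for $\Ca$ with arbitrary additional relations $R_{e'}\subseteq R_e$. Thus $\Box_{e'}$ is the distributed knowledge of $e$ and a fresh agent about whom nothing is assumed.

A {\em $\Xi$-derivation} consists of sequents over $\Xi$. The following equivalence is due to Kowalski and Ono~\cite{KO}. We use it freely.

\begin{lemma}
\label{lem:KO}
$\Ca$ has the analytic cut property iff every derivable sequent $X$ has a $\Sub(X)$-derivation.
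\end{lemma}
\begin{proof}
A derivation of $X$ with analytic cuts is a $\Sub(X)$-derivation. For the converse we use induction on $|\Sub(X)|$. In a $\Sub(X)$-derivation, apply the induction hypothesis to each lowermost sequent $Y$ with $\Sub(Y)\ne\Sub(X)$. Every remaining cut has a conclusion $Y$ with $\Sub(Y)=\Sub(X)$, so it is analytic.
\end{proof}

\section{Syntactic Cut Restriction for Distributed Knowledge}
\label{sec:syn}

In this section $\Sigma=\emptyset$. A signed formula $\xi$ is {\em $a$-active} if $\xi^a\ne\emptyset$, and it is {\em $e$-stable} if $\xi\in\xi^e$.

\begin{definition}
A calculus with $\Sigma=\emptyset$ is {\em transparent} if the following hold for all $a,e\in I$.
\begin{itemize}
\item[(K)] If $a\in\sK_e$, then $\xi^a\subseteq\xi^e$ for all $\xi$.
\item[(P)] If $a\in\sP_e$, then every $a$-active formula is $e$-stable.
\item[(N)] If $a\in\sN_e$, then $\bar\xi$ is $e$-stable for every $a$-active $\xi$.
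\item[(T)] If $a\in\Refl$, then $\sK_a\subseteq\Refl$.
\end{itemize}
\end{definition}

The calculi of Example~\ref{ex:mls} are transparent, because inclusion of groups is transitive. We remove a boxed cut formula by cutting instead on the contexts in which it is introduced. This idea comes from~\cite{Takano92,CLR}, and (P) and (N) are counterparts of substitution properties in~\cite{CLR}. The $\mb{S5}$ rules fit the format of that paper. The $\mb{K45}$ rules do not, since they remove boxes from their context.

\begin{lemma}
\label{lem:remove}
Let $\Ca$ be transparent, and let $B\notin\Xi$ have all its proper subformulas in $\Xi$. A $(\Xi\cup\{B\})$-derivation of a sequent over $\Xi$ can be transformed into a $\Xi$-derivation of it.
\end{lemma}
\begin{proof}
If $B$ is not boxed, it is never carried into a premise with an index in $I$, and the classical transformations apply. For $B=\varphi\to\psi$, replace $-B$ by $+\varphi,-\psi$, and replace $+B$ once by $-\varphi$ and once by $+\psi$. Cuts on $B$ become cuts on $\varphi$ and $\psi$. Negation is similar. If $B$ is a variable or $\bot$, keep only the premise containing $-B$ at each cut on $B$, and erase $-B$.

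Let $B=\Box_a\chi$. A {\em reason} is a set $U$ of $a$-active formulas over $\Xi$, together with a $\Xi$-derivation of $U^a\cup\{-\chi\}$. A {\em blocker} of a finite set $\U$ of reasons is obtained by choosing one member from each $U\in\U$ and reversing the signs. By induction on the given derivation we construct the following, where $X$ is over $\Xi$.
\begin{enumerate}
\item[(i)] From a derivation of $X$, a $\Xi$-derivation of $X$.
\item[(ii)] From a derivation of $X\cup\{+B\}$ and any reason $U$, a $\Xi$-derivation of $X\cup U$.
\item[(iii)] From a derivation of $X\cup\{-B\}$, a finite set $\U$ of reasons and a $\Xi$-derivation of $X\cup V$ for each blocker $V$ of $\U$.
\end{enumerate}
In an axiom of one of these forms the clash lies in $X$, and in (iii) we take $\U=\emptyset$.

{\em The last inference is a cut on $B$.} In (ii) and (iii), one premise equals the conclusion. In (i), the premises yield a set $\U$ and derivations of $X\cup V$ and $X\cup U$ for all blockers $V$ and all $U\in\U$. Every choice of signs for the formulas occurring in $\U$ includes a member of $\U$ or a blocker. So cuts on these formulas derive $X$.

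{\em The formula $B$ is neither principal nor the cut formula.} We repeat the inference. This is immediate in (i). In (ii), consider a premise $X^e\cup Y\cup(+B)^e$. We need $X^e\cup Y\cup U^e$. If $+B$ is present, the induction hypothesis replaces it by $U$, and $U\subseteq U^e$ holds by (P) or because $e=0$. If $+\chi\in(+B)^e$, we cut it against $U^a\cup\{-\chi\}$, and $U^a\subseteq U^e$ holds by (K). In (iii), let $\U$ be the union of the sets obtained from the premises. A blocker $V$ of $\U$ includes a blocker of each of these sets. If $-B$ is carried into a premise with index $e$, then $V\subseteq V^e$ holds by (N) or because $e=0$.

{\em The formula $+B$ is principal.} Then $a\in\Refl$, and the induction hypothesis gives $X\cup\{+\chi\}\cup U$. A cut on $\chi$ gives $X\cup U\cup U^a$. By (T), the reflexivity rules remove $U^a\setminus U$.

{\em The formula $-B$ is principal.} Let $U_0$ be the $a$-active part of $X$. If $a\notin\sN_a$, the premise shows that $U_0$ is a reason, and we take $\U=\{U_0\}$. Otherwise the induction hypothesis gives $\U_0$ and derivations of $X^a\cup\{-\chi\}\cup V_0$ for its blockers $V_0$. By (N), the members of $V_0$ are $a$-stable, so $U_0\cup V_0$ is a reason. Let $\U$ consist of $\U_0$ and all these reasons. A blocker $V$ of $\U$ includes some $V_0$, and it contains the opposite of a member of $U_0\cup V_0$. In both cases, therefore, $X\cup V$ is an axiom for each blocker $V$ of $\U$.
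\end{proof}

\begin{theorem}
In a transparent calculus, and in particular in each calculus of~\cite{MLS}, the transformations of Lemmas~\ref{lem:remove} and~\ref{lem:KO} turn every derivation into one of the same sequent with only analytic cuts.
\end{theorem}
\begin{proof}
Start with a $\Xi$-derivation of $X$. Repeatedly remove a longest formula of $\Xi\setminus\Sub(X)$ by Lemma~\ref{lem:remove}. Then apply the recursion in the proof of Lemma~\ref{lem:KO}.
\end{proof}

\section{Models, Heredity and Coherence}
\label{sec:models}

We return to arbitrary calculi. The semantics below is a version of the semantics for sequent systems in~\cite{AL11,LA13,Takano18}.

\begin{definition}
A {\em structure} over $\Xi$ is a finite set $W$ with relations $(R_e)_{e\in I}$, serial for $e\in\Ser$, and with a clash-free sequent $\ell(w)$ over $\Xi$ as the {\em label} of each $w\in W$. It is {\em total on} $\varphi$ if every label contains $+\varphi$ or $-\varphi$. It {\em respects} $\varphi$ if, whenever $\xi=s\varphi\in\ell(w)$,
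\begin{itemize}
\item[(M1)] $wR_ev$ implies $\xi^e\subseteq\ell(v)$, and
\item[(M2)] for each rule with principal formula $\xi$, there are $i$ and $v$ with $wR_{e_i}v$ and $Y_i\subseteq\ell(v)$.
\end{itemize}
A {\em partial $\Xi$-model} respects all of $\Xi$. A {\em $\Xi$-model} is a partial $\Xi$-model that is total on all of $\Xi$. The {\em greatest relations} for given labels are defined by $wR_ev$ iff $\ell(w)^e\subseteq\ell(v)$.
\end{definition}

\begin{lemma}
\label{lem:compl}
A sequent over $\Xi$ has no $\Xi$-derivation iff it is included in a label of a $\Xi$-model. It has no cut-free derivation iff it is included in a label of a partial $\Xi$-model.
\end{lemma}
\begin{proof}
No axiom is included in a label. If the conclusion of an inference is included in a label, then so is one of its premises; for a cut this uses totality. This proves both implications from right to left.

Conversely, take as worlds and labels the maximal sequents over $\Xi$ that are underivable in the relevant sense, with the greatest relations. An inference with conclusion $w$ has an underivable premise $w^{e_i}\cup Y_i$, which extends to a world $v$. If $e_i=0$, then $v=w$ by maximality. This gives (M2) and seriality, and it gives totality when cuts are allowed.
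\end{proof}

\begin{lemma}
\label{lem:kripke}
Let $\varphi$ be a variable, a Boolean compound or a boxed formula. Suppose that a structure on a frame respects $\varphi$ and is total on its immediate subformulas. Adding signs of $\varphi$ to labels, we can make it total on $\varphi$ so that it respects every formula that it respected before.
\end{lemma}
\begin{proof}
For a variable, add the missing signs arbitrarily. Otherwise use the classical or Kripke truth clause. The existing signs agree with this clause by (M1), (M2) and normality. The new signs satisfy (M1) and (M2) by~\eqref{eq:frame}. Adding signs of $\varphi$ creates no obligation for other formulas.
\end{proof}

It follows that a basic formula $\theta$ is valid on all frames if $\{-\theta\}$ has a $\Sub(\theta)$-derivation.

\begin{definition}
\label{def:her}
For an operator $\star$, let $M_\star$ consist of all labels occurring in $\Sub(A)$-models, and let $H_\star$ consist of all labels occurring in partial $\Sub(A)$-models. Both carry the greatest relations, so they are a model and a partial model, respectively. The operator is {\em trivial} if one of $+A,-A$ belongs to no world of $H_\star$. A calculus is {\em hereditary} if $M_\star$ is a frame for every operator. It is {\em partially hereditary} if $H_\star$ is a frame for every nontrivial operator.
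\end{definition}

The worlds of $M_{\Box_a}$ are the four choices of signs for $\Box_ap$ and $p$, except that $\{+\Box_ap,-p\}$ is absent when $a\in\Refl$. Indeed, along each relation each of them sees $\{+\Box_ap,+p\}$ or $\{-\Box_ap,-p\}$, according to its sign for $\Box_ap$. In particular, boxes are nontrivial.

Transparent calculi are hereditary. Conditions (T), (K) and (P) give the corresponding parts of~\eqref{eq:frame} directly. If $a\in\sN_e$ and $vR_et$, then by (N) and totality every $a$-active member of $t$ belongs to $v$. Hence $t^a\subseteq v^a$, which gives the remaining part.

For $B=\star(\varphi_1,\dots,\varphi_k)$, the {\em $B$-trace} of a world $w$ is
\[
\{sp_i\mid s\varphi_i\in\ell(w)\}\cup\{sA\mid sB\in\ell(w)\}.
\]
If a structure respects $B$, its $B$-traces label a partial $\Sub(A)$-model, so they are worlds of $H_\star$. They are worlds of $M_\star$ if the structure is also total on $B$ and the $\varphi_i$. Condition (M1) for $B$ says exactly that the trace map preserves the relations.

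We next express the rules of $\star\in\Sigma$ by basic formulas. Let $z=(z_+,z_-)$ be fresh variables, and let $Y$ be a sequent over $\Sub(A)$. Put $Y\langle z\rangle=\bot$ if $Y$ contains both signs of $A$. Otherwise $Y\langle z\rangle$ is $[Y]$ with the conjunct $[sA]$, if present, replaced by $z_s$. Define
\[
\Phi_s(z)=\bigwedge_{e\in I}\Box_e\bigl((sA)^e\langle z\rangle\bigr)\ \wedge
\bigwedge_{(sA;(e_1,Y_1),\dots,(e_m,Y_m))}\ \bigvee_{i=1}^m\Diamond_{e_i}\bigl(((sA)^{e_i}\cup Y_i)\langle z\rangle\bigr),
\]
where the second conjunction ranges over the rules for $sA$. This formula is monotone in $z$, and Lemma~\ref{lem:basic} gives
\begin{equation}
\label{eq:phi}
\vdash[sA]\to\Phi_s(A,\neg A).
\end{equation}

\begin{definition}
Fix a frame and a valuation of $p_1,\dots,p_k$. A {\em solution} is a pair $G=(G_+,G_-)$ of sets of worlds with $G_s\subseteq\Phi_s(G)$ for both signs $s$. It is {\em covering} if $G_+\cup G_-=W$, and {\em disjoint} if $G_+\cap G_-=\emptyset$.

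A calculus is {\em coherent} if every $\star\in\Sigma$ has a covering solution for every frame and valuation. It is {\em strongly coherent} if, moreover, for every disjoint solution $m$ there is a covering solution $G$ with $G_+\cap m_-=G_-\cap m_+=\emptyset$.
\end{definition}

\begin{example}
For canonical rules without context restrictions, coherence says that each assignment to the arguments is compatible with all left rules or with all right rules. This is the condition of~\cite{AvronLev}.

Over $\mb{K4}$ with index $e$, give a unary $\star$ the L\"ob rule $(-A;(e,\{+A,-p\}))$, with $(+A)^e=\{+A,+p\}$ and $(-A)^e=\emptyset$. This is incoherent, since a reflexive point refuting $p$ is covered by no solution.

Over $\mb{K}$, add a constant $c$ without rules, with $(sc)^e=\{sc\}$ for both signs. This is coherent. It is not strongly coherent, since a world may have one successor in $m_+$ and another in $m_-$. Accordingly, $\Rightarrow\Box c,\Box\neg c$ needs a cut on $c$.
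\end{example}

A covering solution need not be disjoint. We therefore split the worlds that it covers twice.

\begin{lemma}
\label{lem:split}
Let $B=\star(\varphi_1,\dots,\varphi_k)$ with $\star\in\Sigma$. Let $\M$ be a structure on a frame that is total on the $\varphi_i$, and make $p_i$ true where $+\varphi_i$ occurs. Let $G$ be a covering solution such that $\bar sB\notin\ell(w)$ for $w\in G_s$. Define $\M[G]$ on $\{(w,s)\mid w\in G_s\}$ by
\[
\ell(w,s)=\ell(w)\cup\{sB\},\qquad
(w,s)R_e(v,s')\ \text{ iff }\ wR_ev\text{ and }(sB)^e\subseteq\ell(v,s').
\]
Then every edge $wR_ev$ lifts to an edge from each copy of $w$ to some copy of $v$. Moreover, $\M[G]$ is a structure that respects $B$ and every formula respected by $\M$.
\end{lemma}
\begin{proof}
If $v$ satisfies $Y\langle G\rangle$, then $Y$ is included in the $B$-trace of some copy of $v$. When $Y$ does not mention $A$, this uses that $G$ is covering. Hence the first part of $\Phi_s$ shows that edges lift. The second part gives (M2) for $B$. For a premise with $e_i=0$, the witnessing copy contains $sB$, so it is $(w,s)$ itself. Condition (M1) for $B$ holds by definition. For other formulas, (M1) is inherited, while (M2) and seriality follow by lifting edges.
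\end{proof}

\begin{lemma}
\label{lem:coh}
A calculus with the analytic cut property is coherent. A calculus with cut elimination is strongly coherent.
\end{lemma}
\begin{proof}
Take fresh variables $m_+,m_-$, and define basic formulas by $\gamma^0_s=\top$ and
\[
\gamma^{n+1}_s=\neg m_{\bar s}\wedge\Phi_s(\gamma^n_+,\gamma^n_-).
\]
Frames are finite. So on any given frame, for large $n$, these formulas define the greatest solution $G$ with $G_+\cap m_-=G_-\cap m_+=\emptyset$. Let $\Theta_n$ consist of the formulas $\Box_{e_1}\cdots\Box_{e_j}(m_s\to[sA])$ for both signs $s$ and $0\le j\le n$. From~\eqref{eq:phi} and monotonicity we get $\vdash\bigwedge\Theta_n\wedge[sA]\to\gamma^n_s$ by induction on $n$. A cut on $A$ then derives
\begin{equation}
\label{eq:test}
\Theta_n\Rightarrow\gamma^n_+\vee\gamma^n_-.
\end{equation}

Assume the analytic cut property, and replace $m_+$ and $m_-$ by $\bot$. The members of $\Theta_n$ become theorems, so $\vdash\gamma^n_+\vee\gamma^n_-$. This formula is basic, so it is valid on all frames for all $n$. Thus the greatest solution is always covering.

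Now suppose that strong coherence fails for a frame, a valuation and a disjoint solution $m$. Then some world refutes $\gamma^n_+\vee\gamma^n_-$ for some $n$. Label the variables and the subformulas of this formula by their truth values. Add $sA$ and $+[sA]$ on $m_s$, and add $+\theta$ everywhere for all $\theta\in\Theta_n$. The result respects $A$ because $m$ is a disjoint solution, and it clearly respects the other formulas. By Lemma~\ref{lem:compl}, the sequent~\eqref{eq:test} has no cut-free derivation.
\end{proof}

\begin{lemma}
\label{lem:plus}
Heredity, partial heredity, coherence and strong coherence each pass from $\Ca$ to $\Ca^+$. The analytic cut property and cut elimination each pass from $\Ca^+$ to $\Ca$.
\end{lemma}
\begin{proof}
For an old operator, $M_\star$ and $H_\star$ keep their worlds, and $R_{e'}=R_e$ in them. For $\Box_{e'}$, all relations except $R_{e'}$ are universal, and the only instance of~\eqref{eq:frame} with $a=e'$ is $R_{e'}\subseteq R_{e'}$. The new conjuncts of $\Phi_s$ follow from the old ones on every frame, since $R_{e'}\subseteq R_e$. Finally, if $X$ is in the language of $\Ca$, a $\Sub(X)$-derivation in $\Ca^+$ uses only inferences of $\Ca$.
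\end{proof}

\section{Analytic Cut Property}
\label{sec:acut}

\begin{lemma}
\label{lem:suff}
A hereditary and coherent calculus has the analytic cut property.
\end{lemma}
\begin{proof}
Suppose that $X$ has no $\Sub(X)$-derivation, and let $\Xi\supseteq\Sub(X)$. By Lemma~\ref{lem:compl}, it suffices to find a $\Xi$-model with a label including $X$. Start with such a $\Sub(X)$-model, and give it the greatest relations. These are intersections of inverse images of the relations of the frames $M_\star$ under trace maps. So they form a frame.

Add the remaining formulas of $\Xi$ in order of length. For $B=\star(\varphi_1,\dots,\varphi_k)$ with $\star\in\Sigma$, apply Lemma~\ref{lem:split} to a covering solution. The new relations are intersections of inverse images of the old relations and of those of $M_\star$, so we still have a frame. For all other formulas use Lemma~\ref{lem:kripke}.
\end{proof}

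\begin{lemma}
\label{lem:herplus}
If $\Ca^+$ has the analytic cut property, then $\Ca$ is hereditary.
\end{lemma}
\begin{proof}
Suppose that an inclusion of~\eqref{eq:frame} fails in $M_\star$ at a pair $(t,u)\notin R_a$. Put $\alpha=[t]$ and $\beta=[t^a]$. Then $u$ refutes $\beta$, and $\vdash\alpha\to\Box_a\beta$. According as the inclusion belongs to $\Refl$, $\sK_e$, $\sP_e$ or $\sN_e$, the calculus $\Ca^+$ derives
\[
\alpha\to\beta,\qquad\alpha\to\Box_{e'}\beta,\qquad
\alpha\to\Box_{e'}\Box_{a'}\beta\qquad\text{or}\qquad
\Diamond_{e'}\alpha\to\Box_{a'}\beta.
\]
Put $R_{f'}=R_f$ in $M_\star$ for all $f\in I$. Label the Boolean compounds and the primed boxes in the displayed formula by their truth clauses. This gives a model for $\Ca^+$, since a primed box is only ever carried as a K-type context of its own rule. The formula is false at some world of this model, contrary to Lemma~\ref{lem:compl}.
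\end{proof}

For reflexive calculi the new boxes are not needed.

\begin{lemma}
\label{lem:refl}
A reflexive calculus with the analytic cut property is hereditary.
\end{lemma}
\begin{proof}
We work in $M_\star$. The {\em sign} of a world $t$ is the sign of $A$ in it, and $t^e$ depends only on this sign. Call $\theta$ {\em consistent} if $\nvdash\neg\theta$. By hypothesis and Lemma~\ref{lem:compl}, a formula labelled $+$ in a model is consistent. By Lemma~\ref{lem:basic},
\begin{equation}
\label{eq:cons}
\text{if }[t]\wedge\Diamond_a[u]\text{ is consistent, then }tR_au.
\end{equation}

{\em Reflexivity.} The formula $[t]$ is consistent and implies $\Box_a[t^a]$, hence $[t^a]$. So $t^a\subseteq t$. It follows that any two worlds of the same sign are related by every $R_a$.

Consequently, if $tR_eu$ and the signs differ, then $u$ is an $R_e$-successor of every world. Adding $-\Box_e\neg[u]$ to all labels, and evaluating Boolean compounds classically, then gives a model. Hence
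\begin{equation}
\label{eq:edge}
\text{if }tR_eu\text{ and the signs differ, then }[t]\wedge\Diamond_e[u]\text{ is consistent.}
\end{equation}

{\em The condition for $\sK_e$.} If $a\in\sK_e\cup\sP_e$, then $\vdash\Diamond_e\theta\to\Diamond_a\theta$. By~\eqref{eq:cons} and~\eqref{eq:edge}, $R_e\subseteq R_a$.

{\em The condition for $\sN_e$.} Let $a\in\sN_e$ and $vR_et$. If the signs agree, then $t^a=v^a$. For the other case we show:
\begin{equation}
\label{eq:neg}
\text{if }a\in\sN_e,\ vR_et\text{ and the signs differ, then }tR_au\text{ for all }u.
\end{equation}
We may assume that $u$ has the sign of $v$. Then $uR_et$, so $[u]\wedge\Diamond_e[t]$ is consistent. Now $\Diamond_e[t]$ implies $\Diamond_e\Box_a[t^a]$, hence $\Box_a[t^a]$, hence $[t^a]$. Therefore $t^a\subseteq u$.

{\em The condition for $\sP_e$.} Let $a\in\sP_e$ and $tR_evR_au$, and suppose that $tR_au$ fails. Then $v$ and $u$ have a common sign $s$, and $t$ has the sign $\bar s$. Also $tR_eu$ fails, since $R_e\subseteq R_a$. By~\eqref{eq:neg}, if $e\in\sN_f$, then no $R_f$-edge leads from sign $s$ to sign $\bar s$. Moreover $e\notin\sN_e$, since otherwise~\eqref{eq:neg} applied to $tR_ev$ would give such an edge $vR_et$.

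Take fresh variables $q,r$, and put
\[
B_1=\Box_eq,\qquad B_2=\Box_e(q\wedge\neg([u]\wedge r)),\qquad B_3=\Box_e(B_1\to B_2).
\]
We form worlds $(w,j)$ whose labels extend $w\in M_\star$ as follows.
\[
\begin{array}{c|l|ccccc}
\text{level }j&\text{worlds }w&q&r&B_1&B_2&B_3\\\hline
0&\text{all}&-&-&-&-&-\\
1&\text{those of sign }s&+&+&+&-&-\\
2&\text{all}&+&-&+&+&+
\end{array}
\]
Evaluate Boolean compounds classically, and take the greatest relations. On each level, every true $B_i$ has a true argument throughout that level. So the reflexivity rules are respected, and edges of $M_\star$ give edges within each level. In particular, all relations are reflexive.

Condition (M2) for $A$ is thus inherited, unless a world on level 1 needs an $R_f$-witness of sign $\bar s$. In that case $e\notin\sN_f$, and the copy of the witness on level 2 is an $R_f$-successor. On level 0, the world itself witnesses $-B_1$ and $-B_2$. The world $(v,1)$ witnesses $-B_3$ there, because $v$ is an $R_e$-successor of every world and $e\notin\sN_e$. On level 1, the world $(u,1)$ witnesses $-B_2$, and the world itself witnesses $-B_3$.

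We have a model, and $(t,0)$ shows that $[t]\wedge\neg B_3$ is consistent. But $\neg B_3$ implies $\Diamond_e\Diamond_e[u]$, hence $\Diamond_a[u]$. By~\eqref{eq:cons} we get $tR_au$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:acut}
Let $\Ca$ be a calculus.
\begin{enumerate}
\item $\Ca^+$ has the analytic cut property iff $\Ca$ is hereditary and coherent.
\item If $\Ca$ is reflexive or hereditary, then $\Ca$ has the analytic cut property iff it is hereditary and coherent.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:suff} and~\ref{lem:plus}. Coherence is necessary by Lemmas~\ref{lem:coh} and~\ref{lem:plus}. Heredity is necessary by Lemmas~\ref{lem:herplus} and~\ref{lem:refl}.
\end{proof}

\section{Cut Elimination}
\label{sec:ce}

The counterexample to cut elimination in~\cite{MLS} extends to every 5-type context.

\begin{lemma}
\label{lem:five}
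If some $\sN_e$ is nonempty, then cut elimination fails in $\Ca^+$. If $\Ca$ is also reflexive, it fails in $\Ca$.
\end{lemma}
\begin{proof}
Let $a\in\sN_e$ and $\xi=-\Box_e\neg\Box_ap$. A cut on $\Box_ap$ derives $\{\xi,-\Box_{a'}p\}$ in $\Ca^+$. If $\Ca$ is reflexive, such a cut derives $\{\xi,-p\}$ in $\Ca$. Take these two sequents and $\{\xi,-\neg\Box_ap,+\Box_ap,+p\}$ as labels, with the greatest relations. Along every relation, all worlds see the third and the first sees the second. This is a partial model for $\Ca^+$, and its last two worlds form one for $\Ca$. Apply Lemma~\ref{lem:compl}.
\end{proof}

\begin{lemma}
\label{lem:pher}
A calculus with cut elimination and no 5-type context is partially hereditary.
\end{lemma}
\begin{proof}
Suppose that $\star$ is nontrivial and $H_\star$ is not a frame. Then there are $a\in I$ and a path from a world $h$ to a world $g$ with $h^a\not\subseteq g$, of one of three forms. The path is empty and $a\in\Refl$; or it is an $e$-step and $a\in\sK_e$; or it is an $e$-step followed by an $a$-step and $a\in\sP_e$. Choose $\xi=sA\in h$ and $\eta\in\xi^a\setminus g$. We first find a path of the same form from a world containing $\xi$ to a world containing $\bar\eta$.

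If $\eta$ is a signed variable, replace $g$ by $g\cup\{\bar\eta\}$. This is a world, since variables create no obligations. Otherwise $\eta=\xi$. Let $f$ be the index of the first step that loses $\xi$. Then $U=\xi^f$ is a clash-free set of signed variables, so $U$ is a world that sees all worlds. If this step is the first of two, pass from $h$ through $U$ to a world containing $\bar\xi$, which exists by nontriviality.

If it is the last step, it suffices to find a world including $U\cup\{\bar\xi\}$. Suppose that there is none. Then this sequent is derivable, so $\vdash[U]\to[\xi]$ and hence $\vdash[U]\to\Box_f[U]$. By cut elimination, this basic formula is valid on the two-point frame with universal relations. Thus $U=\emptyset$, contrary to nontriviality.

Let $\Box_\pi$ be the sequence of boxes along the path. The sequent $\{\xi,-\Box_\pi\neg\neg[\eta]\}$ is derivable by Lemma~\ref{lem:basic}. Add to $H_\star$ a fresh copy of the path, each copy also keeping the successors of its original. Put $-\Box_\pi\neg\neg[\eta]$ in the first label, remove one box at each step, and decompose the negations in the last label. Since there is no 5-type context, the new signed formulas are not carried along any edge. So the result is a partial model, which contradicts cut elimination.
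\end{proof}

\begin{lemma}
\label{lem:cesuff}
A partially hereditary and strongly coherent calculus admits cut elimination.
\end{lemma}
\begin{proof}
Suppose that $X$ has no cut-free derivation, and let $\Xi\supseteq\Sub(X)$. We turn a partial $\Xi$-model with a label including $X$ into a $\Xi$-model with such a label. By Lemma~\ref{lem:compl}, this shows that $X$ is not derivable.

Call a formula {\em trivial} if its main connective is a trivial operator. Enlarge the relations to the greatest ones that satisfy (M1) for all nontrivial formulas. By partial heredity and the trace maps, they form a frame. The structure still respects all nontrivial formulas. We now treat the formulas $B\in\Xi$ in order of length. Each step makes the structure total on $B$ and makes it respect $B$, while keeping a frame and keeping all formulas already respected. If the main connective of $B$ is not in $\Sigma$, we use Lemma~\ref{lem:kripke}.

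Let $B$ be nontrivial with main connective $\star\in\Sigma$. Since $B$ is respected, the sets $m_s=\{w\mid sB\in\ell(w)\}$ form a disjoint solution. Strong coherence gives a covering solution to which Lemma~\ref{lem:split} applies. The new relations form a frame because $H_\star$ is a frame.

Let $B$ be trivial, and let $sA$ occur in no world of $H_\star$. Then $sB$ occurred in no original label, so it occurs in no present label. Take a covering solution $G$. We have $G_s=\emptyset$, since otherwise Lemma~\ref{lem:split}, applied to the labelling by the $p_i$ alone, would give a model in which $sA$ occurs. So Lemma~\ref{lem:split} applies to $B$. Each world has exactly one copy and all edges lift, so the frame is unchanged.
\end{proof}

\begin{theorem}
\label{thm:ce}
Let $\Ca$ be a calculus, and let $(*)$ be the condition that $\Ca$ has no 5-type context, is partially hereditary and is strongly coherent.
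\begin{enumerate}
\item $\Ca^+$ admits cut elimination iff $(*)$ holds.
\item If $\Ca$ is reflexive or has no 5-type context, then $\Ca$ admits cut elimination iff $(*)$ holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:cesuff} and~\ref{lem:plus}. Necessity follows from Lemmas~\ref{lem:five}, \ref{lem:plus}, \ref{lem:pher} and~\ref{lem:coh}.
\end{proof}

\section{Decidability and Complexity}
\label{sec:dec}

A calculus is given as input by listing the data of Definition~\ref{def:calc}, with the formulas $A$ written out. We use the following result of Boja\'nczyk~\cite{Boj}; see also the bounded-width case of the main theorem of~\cite{BB}.

\begin{fact}
\label{fact:boj}
It is decidable in exponential time whether a formula of the modal $\mu$-calculus with backward modalities is satisfiable in a finite Kripke model.
\end{fact}

To apply it, we describe frames by regular paths, as is done for grammar logics with converse~\cite{DdN}. Given arbitrary relations $(E_e)_{e\in I}$ on a set, put
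\[
S_a=\bigcup_{e:\,a\in\sP_e}E_e\ \cup\bigcup_{e:\,a\in\sN_e}E_e^{-1},
\]
and let $O_a$ be the union of the $E_e$ with $a\in\sK_e$, together with the identity if $a\in\Refl$.

\begin{lemma}
\label{lem:closure}
Let $(R_e)_{e\in I}$ be the least relations that include $(E_e)_{e\in I}$ and satisfy~\eqref{eq:frame}. If $M_{\Box_a}$ is a frame, then $R_a=S_a^*O_a$.
\end{lemma}
\begin{proof}
The inclusion $\supseteq$ follows from~\eqref{eq:frame}. For the converse, fix $x$. Let $\lambda(y)$ contain $+\Box_ap$ if $xS_a^*y$, and $-\Box_ap$ otherwise. Let it contain $+p$ if $xS_a^*O_ay$, and $-p$ otherwise. By the description of $M_{\Box_a}$ in Section~\ref{sec:models}, $\lambda$ maps into $M_{\Box_a}$, and it sends $E_e$-edges to $e$-edges. Since $M_{\Box_a}$ is a frame, it also sends $R_e$-edges to $e$-edges. Now $+\Box_ap\in\lambda(x)$, so $xR_ay$ implies $+p\in\lambda(y)$ by normality.
\end{proof}

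\begin{theorem}
\label{thm:dec}
Given a calculus $\Ca$, the following are decidable in exponential time:
\begin{enumerate}
\item the analytic cut property of $\Ca$, provided that $\Ca$ is reflexive or hereditary;
\item cut elimination for $\Ca$, provided that $\Ca$ is reflexive or has no 5-type context;
\item the analytic cut property of $\Ca^+$, and cut elimination for $\Ca^+$.
\end{enumerate}
\end{theorem}
\begin{proof}
We test the conditions of Theorems~\ref{thm:acut} and~\ref{thm:ce}. To compute $H_\star$, start with all clash-free sequents over $\Sub(A)$ and the greatest relations. Repeatedly delete worlds that violate (M2) or seriality. To compute $M_\star$, start with the total sequents instead. Thus heredity and partial heredity can be tested in exponential time. If the relevant test succeeds, every $M_{\Box_a}$ is a frame; in the second case this holds because it is a substructure of $H_{\Box_a}$.

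By Lemma~\ref{lem:closure}, the frames are then exactly the families $(S_a^*O_a)_{a\in I}$ arising from finite Kripke frames $(W,(E_e)_{e\in I})$ in which $E_e$ is serial for $e\in\Ser$. Translate $\Box_a\theta$ as $\nu x.([O_a]\theta\wedge[S_a]x)$, where a box over a union is a conjunction of boxes. Let $(G_+,G_-)$ be the greatest fixed point of the two equations $z_s=\neg m_{\bar s}\wedge\Phi_s(z)$. Each $G_s$ is defined by nesting two $\nu$-operators. Strong coherence fails for $\star$ iff
\[
\neg G_+\wedge\neg G_-\wedge\forall\Bigl(\bigwedge_{e\in\Ser}\langle E_e\rangle\top\wedge\neg(m_+\wedge m_-)\wedge\bigwedge_s(m_s\to\Phi_s(m_+,m_-))\Bigr)
\]
has a finite model. Here $\forall$ means ``throughout the connected component'', which is definable by a greatest fixed point. For coherence, replace $m_+$ and $m_-$ by $\bot$. These formulas have polynomial size, so Fact~\ref{fact:boj} applies.
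\end{proof}

\begin{theorem}
The analytic cut property of hereditary calculi is \textsc{ExpTime}-complete.
\end{theorem}
\begin{proof}
By~\cite{CKS}, there is an alternating Turing machine that accepts an \textsc{ExpTime}-complete language and works within the cells of its input $x_1\cdots x_n$. We may assume that each nonhalting state and scanned symbol have two transitions, numbered $b=0,1$. We construct in polynomial time a hereditary calculus that is incoherent iff the input is accepted. This suffices by Theorems~\ref{thm:acut} and~\ref{thm:dec}, since \textsc{ExpTime} is closed under complement.

The indices are $h_d\in\Refl$ and $c_{i,b}\in\Ser$, for $1\le d,i\le n$ and $b=0,1$. Put
\[
\sP_{h_d}=\{h_d\},\qquad\sK_{c_{i,b}}=\{c_{i,b}\},\qquad\sP_{c_{i,b}}=\{h_d\mid d\ne i\},
\]
and let the other context sets be empty. An edge with index $c_{i,b}$ represents a step made at cell $i$, and $\Box_{h_d}$ remembers the content of cell $d$ until it is overwritten. These boxes form a transparent calculus. We add one connective $\star$ with $(sA)^e=\emptyset$ for all $e\in I$. The relations of $M_\star$ are universal, so the calculus is hereditary whatever rules $\star$ has.

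The arguments of $\star$ encode in binary a symbol $\mathsf{cell}_d$ for each cell and a control value $\mathsf{ctl}=(q,i,j,\tau)$. The control value records the state, the head position, the cell last written and its content. Equations for these values are conjunctions of literals. For signed variables $\eta$, a conjunction of formulas of the forms $[\eta]$, $\Box_e[\eta]$ and $\Box_eZ$ specifies a rule with the respective premises $(0,\{\bar\eta\})$, $(e,\{\bar\eta\})$ and $(e,\{+A\})$. We distribute boxes over conjunctions. The only rule for $-A$ is specified by
\[
\iota=(\mathsf{ctl}=(q_{\mathrm{init}},1,1,x_1))\wedge\bigwedge_d\Box_{h_d}(\mathsf{cell}_d=x_d).
\]
The rules for $+A$ are specified by the formulas
\begin{equation}
\label{eq:step}
(\mathsf{ctl}=(q,i,j,\tau))\wedge(\mathsf{cell}_i=\sigma)\wedge\Box_{h_j}(\mathsf{cell}_j=\tau)\wedge
\bigwedge_{b\in J}\Box_{c_{i,b}}\bigl((\mathsf{ctl}=(q_b,i_b,i,\sigma_b))\wedge Z\bigr).
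\end{equation}
Here transition $b$ for $(q,\sigma)$ writes $\sigma_b$, moves from $i$ to $i_b$ and enters $q_b$. We take $J=\emptyset$ for accepting $q$, $J=\{0,1\}$ for universal $q$, and both $J=\{0\}$ and $J=\{1\}$ for existential $q$. Rejecting states have no rules.

Let $Z_+,Z_-$ be the complements of the two components of the greatest solution. By the definition of $\Phi_s$, the set $Z_-$ is the truth set of $\iota$. The set $Z_+$ is the least $Z$ that contains every world satisfying one of the formulas~\eqref{eq:step}. The calculus is incoherent iff these sets meet for some frame and valuation.

Suppose that the input is accepted. Take a finite accepting computation tree with its actual tape and control values. Give the index $c_{i,b}$ to transition $b$ made at cell $i$, and add loops wherever seriality requires them. Let $R_{h_d}$ be the reflexive transitive closure of the edges $c_{i,b}$ with $i\ne d$. These edges preserve cell $d$. By induction from the leaves, all nodes lie in $Z_+$. The root satisfies $\iota$.

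Conversely, say that $w$ {\em represents} the configuration with state $q$, head position $i$ and tape $y$ if, for some $j$, it satisfies $\mathsf{ctl}=(q,i,j,y_j)$ and $\Box_{h_d}(\mathsf{cell}_d=y_d)$ for all $d\ne j$. We show that this configuration is accepting if $w\in Z_+$, by induction on the stage at which $w$ enters $Z_+$. The formula~\eqref{eq:step} used at that stage supplies the missing box for $d=j$. By reflexivity, $\sigma=y_i$. For each $b\in J$, seriality gives a $c_{i,b}$-successor, which entered $Z_+$ earlier. It inherits the boxes for $d\ne i$, so it represents the configuration reached by transition $b$. This proves the claim. A world satisfying $\iota$ represents the initial configuration, so the input is accepted if $Z_+$ meets $Z_-$.
\end{proof}

\begin{remark}
Some restriction on the form of rules is needed for decidability. The logic $\mb{K}$ with the global modality has a transparent calculus with $\Ser=\emptyset$. For a formula $\theta$, add the rule that infers $\theta\sigma,\Gamma\Rightarrow\Delta$ from $\Rightarrow\theta\sigma$, for all substitutions $\sigma$. This rule has the subformula property, but it is outside our format. If $\theta$ is not unifiable, it can never be applied. If $\theta$ is unifiable, the empty sequent becomes derivable, and only by a nonanalytic cut. Unifiability in this logic is undecidable~\cite{WZ}, and hence so is the analytic cut property of these systems.
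\end{remark}

\section{Conclusion}
\label{sec:concl}

Several questions remain. First, our criteria decide both properties of $\Ca^+$ in all cases, but they leave two cases open for $\Ca$ itself. These are the analytic cut property of calculi that are neither reflexive nor hereditary, and cut elimination for nonreflexive calculi with a 5-type context. The cut-free calculus for $\mb{K45}$ shows that $\Ca$ and $\Ca^+$ can differ in the second case. Second, our lower bound uses nonreflexive boxes and concerns only analytic cut. We do not know the exact complexity of the reflexive case or of cut elimination. Finally, it would be interesting to extend the criteria to intuitionistic contexts, and to rules with several principal formulas. Rules of the latter kind arise in the combination with coalition logic proposed in~\cite{MLS}.

\begin{thebibliography}{99}
\bibitem{AL10} A. Avron and O. Lahav. On constructive connectives and systems. {\em Logical Methods in Computer Science} 6(4), 2010.
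\bibitem{AL11} A. Avron and O. Lahav. Kripke semantics for basic sequent systems. In {\em TABLEAUX 2011}, LNCS 6793, 2011.
\bibitem{AvronLev} A. Avron and I. Lev. Canonical propositional Gentzen-type systems. In {\em IJCAR 2001}, LNCS 2083, 2001.
\bibitem{BB} V. B\'ar\'any and M. Boja\'nczyk. Finite satisfiability for guarded fixpoint logic. {\em Information Processing Letters} 112, 2012. arXiv:1104.2262.
\bibitem{Belnap} N. Belnap. Tonk, plonk and plink. {\em Analysis} 22, 1962.
\bibitem{Boj} M. Boja\'nczyk. Two-way alternating automata and finite models. In {\em ICALP 2002}, LNCS 2380, pp.~833--844, 2002.
\bibitem{CKS} A. Chandra, D. Kozen and L. Stockmeyer. Alternation. {\em Journal of the ACM} 28, 1981.
\bibitem{CLR} A. Ciabattoni, T. Lang and R. Ramanayake. Cut-restriction: from cuts to analytic cuts. In {\em LICS 2023}. arXiv:2304.13657.
\bibitem{DdN} S. Demri and H. de Nivelle. Deciding regular grammar logics with converse through first-order logic. {\em Journal of Logic, Language and Information} 14, 2005.
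\bibitem{GLW} S. Ghilardi, C. Lutz and F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. In {\em KR 2006}.
\bibitem{KO} T. Kowalski and H. Ono. Analytic cut and interpolation for bi-intuitionistic logic. {\em Review of Symbolic Logic} 10, 2017.
\bibitem{LA13} O. Lahav and A. Avron. A unified semantic framework for fully structural propositional sequent systems. {\em ACM Transactions on Computational Logic} 14(4), 2013.
\bibitem{LZ} O. Lahav and Y. Zohar. Pure sequent calculi: analyticity and decision procedure. {\em ACM Transactions on Computational Logic} 20(3), 2019.
\bibitem{LP} B. Lellmann and D. Pattinson. Constructing cut free sequent systems with context restrictions based on classical or intuitionistic logic. In {\em ICLA 2013}, LNCS 7750, 2013.
\bibitem{MLS} R. Murai, S. Liu and K. Sano. Analytic cut in epistemic logics with distributed knowledge. In {\em AiML 2026}. arXiv:2606.31886.
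\bibitem{OM} M. Ohnishi and K. Matsumoto. Gentzen method in modal calculi II. {\em Osaka Mathematical Journal} 11, 1959.
\bibitem{Shvarts} G. Shvarts. Gentzen style systems for K45 and K45D. In {\em Logic at Botik '89}, LNCS 363, 1989.
\bibitem{Takano92} M. Takano. Subformula property as a substitute for cut-elimination in modal propositional logics. {\em Mathematica Japonica} 37, 1992.
\bibitem{Takano18} M. Takano. A semantical analysis of cut-free calculi for modal logics. {\em Reports on Mathematical Logic} 53, 2018.
\bibitem{WZ} F. Wolter and M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. {\em ACM Transactions on Computational Logic} 9(4), 2008.
\end{thebibliography}

\end{document}
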